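\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Sym}{{\tt Sym}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vj}{\mathbf{1}}
\newcommand{\dir}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Permutation codes without projective planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum size $M(n,n-1)$ of a permutation code of length $n$ and distance $n-1$ equals $n(n-1)$ exactly when a projective plane of order $n$ exists. We study how much is lost otherwise. If $q$ is a prime power and $k\ge 3$ divides $q-1$ or $q+1$, we construct codes with at least $(q-1)^2/k^{2u-2}$ words in each length $n=q+1-u$ with $1\le u\le k/2$. So quadratic size occurs at any fixed distance below a positive proportion of the primes. Also, for fixed $0<\epsilon\le 1$ and large $X$, size $n^{2-\epsilon}$ occurs for at least $\epsilon X/(400\log\log X)$ orders $n\le X$ excluded by the Bruck--Ryser theorem. A variant gives $M(n,n-1)>n^2/9$ for $n=2^h-2$, $h\ge3$. In the other direction, we prove $M(n,n-1)<n(n-1)-\sqrt n/4$ whenever there is no plane of order $n$. The previously known gap had order $n^{1/4}$.
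\end{abstract}

\maketitle
\hrule

\section{Introduction and notation}
\label{intro}

Write $\Sym(n)$ for the symmetric group on $[n]=\{1,\dots,n\}$. The \emph{Hamming distance} between two permutations counts the positions where they differ. For $D\subseteq[n]$, an $(n,D)$-\emph{permutation code} is a set $\Gamma\subseteq\Sym(n)$ whose nonzero distances all lie in $D$. Its elements are called \emph{words}. The largest possible number of words is $M(n,D)$, abbreviated to $M(n,d)$ when $D=\{d,\dots,n\}$.

Our subject is $d=n-1$, where two words may agree at most once. A word is then determined by its first two symbols, so $M(n,n-1)\le n(n-1)$. Equality holds if and only if there is a projective plane of order $n$; see \cite{BM,CKL,FD}. Planes exist for all prime power orders. By the Bruck--Ryser theorem \cite{BR}, there is none when $n\equiv1,2\pmod 4$ and $n$ is not a sum of two squares. This rules out, in particular, every $n\equiv 6\pmod 8$. Bogaerts and Dukes \cite{BD} showed that semidefinite programming (SDP) gives $M(6,5)\le 25$, and they proposed attacking the plane of order ten in the same way. Behind this proposal lies a basic question: how far below $n(n-1)$ does $M(n,n-1)$ fall when there is no plane?

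The known bounds are far apart. Colbourn, Kl{\o}ve and Ling \cite{CKL} obtained $rn$ words from $r$ mutually orthogonal latin squares of order $n$. Bereg and Dukes \cite{BeD} proved $M(n,n-1)\ge n^{1.0797}$ for all large $n$. For primes $p$, the partition and extension method of Bereg, Morales and Sudborough \cite{BMS} gives $M(p+1,p)\ge\frac12p^{3/2}-O(p)$; a recent table is in \cite{BMI}. Contracting affine groups can give quadratic size, but at a smaller distance \cite{BLS}. We know of no published infinite family of lengths, other than prime powers, where the exponent exceeds $3/2$. For the \emph{equidistant} codes with $D=\{n-1\}$, studied in \cite{DV,V}, the largest published examples known to us also have order $n^{3/2}$. As for upper bounds, Bierbrauer and Metsch \cite{BM} proved that a code with $n(n-1)-\delta$ words extends to one with $n(n-1)$ words if $\delta\le2$ or $(\delta^2-1)(\delta+1)^2<27(n+2)/16$. Thus the absence of a plane costs at least a constant times $n^{1/4}$ words.

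Our main result produces large codes throughout an interval of lengths below a prime power.

\begin{thm}
\label{main}
Let $q$ be a prime power, let $k\ge3$ divide $q-1$ or $q+1$, and put $n=q+1-u$ for an integer $u$.
\begin{enumerate}
\item[(a)] If $1\le u\le k/2$, then $M(n,n-1)\ge (q-1)^2/k^{2u-2}$.
\item[(b)] If $u=k$ is odd and $k<q$, then $M(n,n-1)\ge (q-1)^2/k^{k-1}$.
\item[(c)] If $u=0$, then $M(n,\{n-1\})\ge (q-1)^2/k^{2}$.
\end{enumerate}
\end{thm}

For fixed $u$ and $k$, these bounds are within a constant factor of the truth. They also carry no error term, so $u$ may grow with $q$. This gives nearly quadratic codes on a set of lengths much denser than the prime powers.

\begin{thm}
\label{density}
Let $0<\epsilon\le1$, and let $X$ be sufficiently large in terms of $\epsilon$. Then at least $\epsilon X/(400\log\log X)$ positive integers $n\le X$ satisfy $n\equiv6\pmod 8$ and $M(n,n-1)\ge n^{2-\epsilon}$.
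\end{thm}

We also raise the exponent in the theorem of Bierbrauer and Metsch from $1/4$ to $1/2$.

\begin{thm}
\label{completion}
Let $n\ge2$. A permutation code of length $n$ and minimum distance at least $n-1$ which has at least $n(n-1)-\sqrt n/4$ words is contained in such a code with $n(n-1)$ words. Hence $M(n,n-1)<n(n-1)-\sqrt n/4$ if there is no projective plane of order $n$.
\end{thm}

The idea of the construction is as follows. In the affine group, the words may be viewed as points of an affine plane and the positions as its parallel classes. A fractional linear substitution gives a different plane on nearly the same points. We sort pairs of words into $k$ classes using a multiplicative character, and we let a suitably chosen plane serve each class. Dividing directions into cyclotomic classes and replacing some of them is an old device, going back to the planes of Andr\'e \cite{A}. Here the replacement is consistent only on a subset of the points. In return, it needs no subfield, and each plane used can contribute a position where all words agree. Deleting these positions shortens the code.

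Section~\ref{directions} sets up the geometry, and Section~\ref{construction} proves Theorem~\ref{main}. Theorems~\ref{density} and \ref{completion} are proved in Sections~\ref{lengths} and \ref{upper}, respectively.

Throughout, $\F=\F_q$, $\PP=\F\cup\{\infty\}$, and $\Z_k$ is the additive group of integers modulo $k$. Bijections between two fixed $n$-sets, of \emph{positions} and \emph{symbols}, are identified with elements of $\Sym(n)$. The all-ones vector and matrix are $\vj$ and $J$. Logarithms are natural.

\section{Directions in a quadratic algebra}
\label{directions}

Fix $q$ and $k$ as in Theorem~\ref{main}. If $k$ divides $q+1$, let $A=\F_{q^2}$. Otherwise, let $A=\F\times\F$, with $\F$ embedded diagonally. In either case $A$ is a commutative algebra of dimension two over $\F$.

A \emph{direction} is a one-dimensional $\F$-subspace of $A$. There are $q+1$ directions, and we write $[w]$ for the one spanned by $w\ne0$. The directions spanned by units form a group $T=A^\times/\F^\times$ under multiplication. It is cyclic of order
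$$m=\begin{cases} q+1 & \text{if } A=\F_{q^2},\\ q-1 & \text{if } A=\F\times\F.\end{cases}$$
In the second case there are two further directions, $0\times\F$ and $\F\times0$, which we call \emph{null}. The group $T$ acts by multiplication on the set of all directions. Since $k$ divides $m$, we may fix a surjective homomorphism $\chi:T\to\Z_k$. Put $T_s=\chi^{-1}(s)$, so that $|T_s|=m/k$.

Words will be indexed by elements $z\in A\setminus\F$. For such $z$ and for $x\in\PP$, define
$$\dir zx=\begin{cases} [z-x] & \text{if } x\in\F,\\ [1] & \text{if } x=\infty.\end{cases}$$
As $1,z$ is a basis of $A$, the map $x\mapsto\dir zx$ is a bijection from $\PP$ to the set of directions.

Suppose that $t\in\PP$ satisfies $\dir zt\in T$. For each direction $\rho$, let $R_z(t,\rho)$ be the unique $x\in\PP$ with
\begin{equation}
\label{rotation}
\dir zx=\dir zt\,\rho.
\end{equation}
One may picture $R_z(t,\rho)$ as the result of rotating the \emph{base point} $t$ about the centre $z$ through the angle $\rho$. Note that $R_z(t,[1])=t$, whatever the centre. For the other angles, it is easy to say when two centres give the same result.

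\begin{lemma}
\label{agree}
Let $z,z'\in A\setminus\F$ be distinct, and suppose $\dir zt,\dir{z'}t\in T$. Let $\rho\ne[1]$ be a direction. Then $R_z(t,\rho)=R_{z'}(t,\rho)$ if and only if
$$[z-z']=\dir zt\dir{z'}t\,\rho.$$
\end{lemma}

\begin{proof}
First let $t=\infty$. We have $A=\F\oplus\rho$, and $R_z(\infty,\rho)$ is the projection of $z$ onto $\F$ along $\rho$. The projections of $z$ and $z'$ coincide exactly when $z-z'\in\rho$, as required.

Now let $t\in\F$. Put $w=(z-t)^{-1}$ and $w'=(z'-t)^{-1}$, which are distinct elements of $A\setminus\F$. Let $x\mapsto y=(x-t)^{-1}$ be the usual bijection of $\PP$. We claim that
$$\dir wy=\dir zt^{-1}\dir zx\qquad\text{for all }x\in\PP.$$
For $x\in\F\setminus\{t\}$, this follows from $w-y=(x-z)(z-t)^{-1}(x-t)^{-1}$. For $x=t$ both sides are $[1]$, and for $x=\infty$ both sides are $[w]$.

So $R_z(t,\rho)=x$ is equivalent to $R_w(\infty,\rho)=y$, and likewise for $z'$ and $w'$. By the first case, $R_z(t,\rho)=R_{z'}(t,\rho)$ if and only if $[w-w']=\rho$. The identity $w-w'=(z'-z)(z-t)^{-1}(z'-t)^{-1}$ finishes the proof.
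\end{proof}

We shall use several base points at once, and we need $\chi(\dir zt)$ to take a prescribed value at each of them. Averaging supplies many such $z$.

\begin{lemma}
\label{bases}
Let $C\subseteq\Z_k\setminus\{0\}$ have size $r$, and put $t_0=\infty$. There are distinct elements $t_\gamma\in\F$, $\gamma\in C$, such that the set
$$V=\{z\in A\setminus\F:\ \dir z{t_\gamma}\in T_\gamma\text{ for all }\gamma\in C\cup\{0\}\}$$
satisfies
\begin{equation}
\label{count}
|V|\ \ge\ \frac{q(q-1)\,(m/k)^r}{q(q-1)\cdots(q-r+1)}\ \ge\ \frac{(q-1)^2}{k^r}.
\end{equation}
\end{lemma}

\begin{proof}
The condition for $\gamma=0$ always holds. If $r=0$, the product in the denominator is empty and $|V|=q(q-1)$. So assume $r\ge1$, and note that $r\le k-1\le q$.

Fix one of the $q(q-1)$ elements $z\in A\setminus\F$. For each $\gamma\in C$, exactly $m/k$ points $t\in\PP$ have $\dir zt\in T_\gamma$. These points lie in $\F$ because $\gamma\ne0$, and different values of $\gamma$ give disjoint sets of points. Hence $z\in V$ for exactly $(m/k)^r$ of the $q(q-1)\cdots(q-r+1)$ choices of distinct base points. Some choice does at least as well as the average, which is the first inequality. For the second, use $m\ge q-1$ and bound the denominator by $q(q-1)^{r-1}$.
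\end{proof}

\section{Construction of the codes}
\label{construction}

A permutation $\tau$ of $\Z_k$ will tell us which base point to use for each class of directions. Put $\gamma_s=\tau(s)-s$, and define
$$u(\tau)=|\{s\in\Z_k:\gamma_s=s\}|\qquad\text{and}\qquad r(\tau)=|\{\gamma_s:s\in\Z_k\}\setminus\{0\}|.$$

\begin{prop}
\label{general}
Let $\tau$ be a permutation of $\Z_k$, and suppose $n=q+1-u(\tau)\ge2$. Then
$$M(n,n-1)\ge\frac{(q-1)^2}{k^{r(\tau)}}.$$
If $u(\tau)=0$, the same bound holds for $M(n,\{n-1\})$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{bases} with $C=\{\gamma_s:s\in\Z_k\}\setminus\{0\}$ to obtain base points $t_\gamma$ and a set $V$. The symbol set is $\PP$, and the position set is
$$\Omega=\{(s,\rho):s\in\Z_k,\ \rho\in T_{s-\gamma_s}\}\ \cup\ \{\text{null directions}\}.$$
Thus $|\Omega|=q+1$. The same direction $\rho$ may occur with several values of $s$. For $z\in V$, define $\pi_z:\Omega\to\PP$ by
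$$\pi_z(s,\rho)=R_z(t_{\gamma_s},\rho),\qquad \pi_z(\nu)=R_z(\infty,\nu)\quad\text{for null }\nu.$$

We first check that $\pi_z$ is a bijection. By (\ref{rotation}),
$$\dir z{\pi_z(s,\rho)}=\dir z{t_{\gamma_s}}\,\rho\qquad\text{and}\qquad\dir z{\pi_z(\nu)}=\nu.$$
Fix $s$ and let $\rho$ run over $T_{s-\gamma_s}$. Since $\dir z{t_{\gamma_s}}\in T_{\gamma_s}$, the product runs once over $T_s$. Therefore $\omega\mapsto\dir z{\pi_z(\omega)}$ is a bijection from $\Omega$ to the set of directions, and so $\pi_z$ is a bijection too.

Call a position \emph{constant} if it has the form $(s,[1])$. Such a position belongs to $\Omega$ exactly when $\gamma_s=s$, so there are $u(\tau)$ of them. Every word $\pi_z$ has the same symbol $t_{\gamma_s}$ at $(s,[1])$.

Next, take distinct $z,z'\in V$. Define a map $\Phi$ from $\Omega$ to the set of directions by
$$\Phi(s,\rho)=\dir z{t_{\gamma_s}}\dir{z'}{t_{\gamma_s}}\,\rho\qquad\text{and}\qquad\Phi(\nu)=\nu.$$
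For fixed $s$, the value $\Phi(s,\rho)$ runs once over the class with index
$$2\gamma_s+(s-\gamma_s)=\tau(s).$$
Because $\tau$ is a permutation, $\Phi$ is a bijection. By Lemma~\ref{agree}, the words $\pi_z$ and $\pi_{z'}$ agree at a nonconstant position $\omega$ if and only if $\Phi(\omega)=[z-z']$. So they agree in at most one nonconstant position. If there are no constant positions, they agree exactly once.

Finally, delete the constant positions and the symbols occupying them. What remains of each $\pi_z$ is a bijection between two fixed sets of size $n$. Any two of these bijections agree at most once, and they are distinct since $n\ge2$. The code therefore has $|V|$ words, and (\ref{count}) applies.
\end{proof}

It remains to choose $\tau$.

\begin{proof}[Proof of Theorem~\ref{main}]
In all three cases the hypotheses give $n\ge2$, so Proposition~\ref{general} is available.

(a) Represent $\Z_k$ by $0,\dots,k-1$, and let
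$$\tau(s)=\begin{cases}
2s & \text{if } 0\le s\le u-1,\\
2s-2u+1 & \text{if } u\le s\le 2u-2,\\
s & \text{if } 2u-1\le s\le k-1.
\end{cases}$$
The first two ranges map onto the even and the odd members of $\{0,\dots,2u-2\}$, respectively, so $\tau$ is a permutation. In the three ranges, $\gamma_s$ equals $s$, $s-(2u-1)$ and $0$. Since $0<2u-1<k$, the congruence $\gamma_s\equiv s\pmod k$ holds only in the first range. Hence $u(\tau)=u$. The nonzero values of $\gamma_s$ are $\pm1,\dots,\pm(u-1)$, so $r(\tau)=2u-2$.

(b) As $k$ is odd, $\tau(s)=2s$ is a permutation. It has $u(\tau)=k$ and $r(\tau)=k-1$.

(c) Let $\tau$ be the transposition of $0$ and $1$. Then $\gamma_0=1$, $\gamma_1=-1$, and $\gamma_s=0$ otherwise. Since $k\ge3$, we get $u(\tau)=0$ and $r(\tau)=2$.
\end{proof}

\begin{example}
Take $q=7$ and $k=3$, with $\tau$ as in (c). Here $A=\F\times\F$. Identify $T$ with $\F^\times$ through $[(w_1,w_2)]\mapsto w_2/w_1$, so that $\dir zx=(b-x)/(a-x)$ for $z=(a,b)$ and $x\in\F\setminus\{a,b\}$. Let $T_0=\{1,6\}$, $T_1=\{3,4\}$ and $T_2=\{2,5\}$. With base points $t_1=0$ and $t_{-1}=1$, the set $V$ has four elements. Their words, shown below, agree pairwise in exactly one position.
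$$\begin{array}{c|cccccccc}
\hline
z & (0,2)&(0,5)&(1,2)&(1,5)&(2,2)&(2,5)&0\times\F&\F\times0\\
\hline
(6,4)&5&\infty&2&0&1&3&6&4\\
(2,6)&4&\infty&0&3&5&1&2&6\\
(3,5)&\infty&4&0&2&1&6&3&5\\
(4,2)&\infty&3&5&0&6&1&4&2\\
\hline
\end{array}$$
\end{example}

\section{Lengths near primes and prime powers}
\label{lengths}

For the smallest offsets, a suitable $k$ is easy to find. If $3$ does not divide $q$, then it divides $q-1$ or $q+1$. If $q$ is odd, then $4$ divides $q-1$ or $q+1$.

\begin{corollary}
\label{small}
Let $q\ge4$ be a prime power.
\begin{enumerate}
\item[(a)] If $q$ is not a power of $3$, then $M(q-2,q-3)$ and $M(q+1,\{q\})$ are both at least $(q-1)^2/9$.
\item[(b)] If $q$ is odd, then $M(q-1,q-2)$ and $M(q+1,\{q\})$ are both at least $(q-1)^2/16$.
\end{enumerate}
\end{corollary}

In particular, $M(n,n-1)\ge(n+1)^2/9$ for $n=2^h-2$ with $h\ge3$, although none of these is the order of a projective plane.

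Every case of Corollary~\ref{small} has $r(\tau)=2$, so the first inequality in (\ref{count}) gives at least $(m/k)^2$ words. This is already useful for moderate lengths. Table~\ref{values} compares some instances with the lower bounds reported in \cite{BMI}.

\begin{table}[h]
$$\begin{array}{|r|r|c|c|r|r|}
\hline
n & q & k & u & \text{bound in \cite{BMI}} & (m/k)^2\\
\hline
126&128&3&3&1375&1849\\
129&128&3&0&1473&1849\\
244&243&4&0&3555&3721\\
294&293&3&0&5238&9604\\
344&343&3&0&6090&12996\\
558&557&3&0&13525&34596\\
600&599&3&0&15096&40000\\
\hline
\end{array}$$
\caption{Some lower bounds on $M(n,n-1)$.}
\label{values}
\end{table}

For an arbitrary fixed offset, most primes have a suitable divisor of bounded size.

\begin{corollary}
Let $u\ge1$ and $\eta>0$. There is a constant $c=c(u,\eta)>0$ such that $M(p+1-u,p-u)\ge cp^2$ for all $p$ in a set of primes of relative density at least $1-\eta$.
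\end{corollary}

\begin{proof}
Consider the primes $p$ for which $p+1$ has no prime factor in $(2u,K]$. By the prime number theorem for arithmetic progressions, they have relative density $\prod(1-\frac1{k-1})$, the product being over primes $k\in(2u,K]$. This is less than $\eta$ for some $K=K(u,\eta)$. For every other prime, Theorem~\ref{main}(a) gives at least $(p-1)^2/K^{2u-2}$ words.
\end{proof}

To let $u$ grow, we need three standard facts, all found in \cite{MV}. The first is Mertens' estimate $\sum_{p\le y}1/p=\log\log y+b+o(1)$, where $b$ is a constant. The second is the Siegel--Walfisz theorem. For fixed $B$, it states that the number of primes $p\le X$ in a reduced residue class modulo $g\le(\log X)^B$ is
$$\frac{\mathrm{li}(X)}{\varphi(g)}+O\!\left(Xe^{-c_B\sqrt{\log X}}\right)$$
for some $c_B>0$. The third is the sieve bound $O\bigl(\frac h{\varphi(h)}X/\log^2X\bigr)$, uniform in $h\ge1$, for the number of primes $p\le X$ with $p-h$ also prime. We use it together with $\sum_{h\le y}h/\varphi(h)=O(y)$.

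\begin{proof}[Proof of Theorem~\ref{density}]
Put
$$U=\left\lfloor\frac{\epsilon\log X}{8\log\log X}\right\rfloor,$$
and let $\mathcal K$ be the set of primes in $(2U,4U^2]$. Mertens' estimate gives
$$\sigma:=\sum_{k\in\mathcal K}\frac1{k-1}=\log2+o(1).$$
Let $S$ consist of the primes $p\in(X/2,X]$ such that some $k\in\mathcal K$ divides $p+1$. We bound $|S|$ from below by the first two terms of inclusion--exclusion. The moduli involved are at most $16U^4\le(\log X)^4$, so the Siegel--Walfisz errors total $o(X/\log X)$. Therefore
$$|S|\ge\left(\sigma-\frac{\sigma^2}2-o(1)\right)\frac X{2\log X}\ge\frac X{5\log X}.$$

Discard each $p\in S$ for which $(p-U,p)$ contains a prime. By the sieve bound, this removes $O(UX/\log^2X)=o(X/\log X)$ primes. At least $X/(6\log X)$ primes remain, and their intervals $I_p=\{p-U+1,\dots,p\}$ are pairwise disjoint.

Let $n=p+1-u\in I_p$, and choose $k\in\mathcal K$ dividing $p+1$. Then $1\le u\le U<k/2$ and $k\le(\log X)^2$, so
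$$k^{2u-2}\le(\log X)^{4U}\le X^{\epsilon/2}.$$
Since $p\ge n\ge X/3$, Theorem~\ref{main}(a) gives
$$M(n,n-1)\ge(n-1)^2X^{-\epsilon/2}\ge n^{2-\epsilon}$$
for large $X$. Each $I_p$ contains at least $\lfloor U/8\rfloor$ integers congruent to $6$ modulo $8$. The number of lengths obtained is thus at least
$$\left\lfloor\frac U8\right\rfloor\frac X{6\log X}=(1+o(1))\,\frac{\epsilon X}{384\log\log X},$$
which proves the theorem.
\end{proof}

\section{Completion and an upper bound}
\label{upper}

We now prove Theorem~\ref{completion}. The code is regarded as part of an affine plane, and we look for a missing line. Results of this kind begin with Bruck's theorem on nets \cite{Bruck}, whose method is adapted in \cite{BM}. Dow \cite{Dow} treats partial affine planes under additional hypotheses. Our argument starts from a second moment inequality.

Let $\Gamma$ have minimum distance at least $n-1$ and size $n(n-1)-\delta$. The \emph{points} are the elements of $[n]^2$. The \emph{lines} are the $n$ rows, the $n$ columns, and the graphs of the words. So there are $n^2+n-\delta$ lines, each with $n$ points, and two lines share at most one point.

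Suppose that the point $p$ lies on $n+1-e(p)$ lines, and let $N(p)$ be the set of points not joined to $p$ by a line. Counting points and incidences gives
$$|N(p)|=(n-1)\,e(p)\qquad\text{and}\qquad\sum_pe(p)=\delta n.$$
In particular $e(p)\ge0$. Call $p$ \emph{full} if $e(p)=0$, and \emph{deficient} otherwise. If $p'\in N(p)$, then both points are deficient. The \emph{weight} of a line $\ell$ is $w(\ell)=\sum_{p\in\ell}e(p)$. It is an upper bound on the number of deficient points of $\ell$.

\begin{prop}
\label{variance}
Put $E=\sum_pe(p)(e(p)-1)$. Then
$$\sum_\ell(w(\ell)-\delta)^2+(n-2\delta)E\ \le\ \delta^2(n-\delta).$$
\end{prop}

\begin{proof}
Let $B$ be the incidence matrix, with rows indexed by lines and columns by points. Regarding $e$ and $w$ as vectors, we have $w=Be$. Also
$$B^\top B=nI+J-H,$$
where $H(p,p)=e(p)$, $H(p,p')=1$ for $p'\in N(p)$, and all other entries of $H$ vanish. The matrix $H$ is symmetric and nonnegative, and $H\vj=ne$.

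Wherever $H(p,p')\ne0$, we have $(e(p)-1)(e(p')-1)\ge0$. Since $e^\top e=E+\delta n$, it follows that
$$e^\top He\ \ge\ 2e^\top H\vj-\vj^\top H\vj\ =\ 2nE+\delta n^2.$$
Consequently
$$\sum_\ell w(\ell)^2=n(E+\delta n)+\delta^2n^2-e^\top He\ \le\ \delta^2n^2-nE.$$
Moreover,
$$\sum_\ell w(\ell)=\sum_pe(p)(n+1-e(p))=\delta n^2-E.$$
Expanding $(w(\ell)-\delta)^2$ and summing over the $n^2+n-\delta$ lines gives the result.
\end{proof}

Let $\cP(\ell)$ consist of $\ell$ and all lines disjoint from it. Exactly $n^2-w(\ell)$ other lines meet $\ell$, so
\begin{equation}
\label{parsize}
|\cP(\ell)|=n-\delta+w(\ell)\ge n-\delta.
\end{equation}
If $p\notin\ell$, then $n-|N(p)\cap\ell|$ of the lines through $p$ meet $\ell$. Hence
\begin{equation}
\label{parpoint}
|\{\ell'\in\cP(\ell):p\in\ell'\}|=1-e(p)+|N(p)\cap\ell|.
\end{equation}
In particular, every full point, on $\ell$ or not, lies on exactly one line of $\cP(\ell)$. Our aim is to show that the lines of $\cP(\ell)$ are pairwise disjoint. The next lemma describes what happens otherwise.

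\begin{lemma}
\label{crossing}
Let $\ell_1,\ell_2$ be distinct lines which meet. For each full point $v\in\ell_2\setminus\ell_1$, let $h_v$ be the line of $\cP(\ell_1)$ through $v$. If a line $\ell$ is disjoint from both $\ell_1$ and $\ell_2$, then each $h_v$ meets $\ell$ in a deficient point, and
$$n-1-w(\ell_2)\le w(\ell)\,w(\ell_1).$$
\end{lemma}

\begin{proof}
We have $h_v\ne\ell_2$, since $\ell_2\notin\cP(\ell_1)$. So $h_v$ meets $\ell_2$ only in $v$, and the lines $h_v$ are distinct. The only line of $\cP(\ell)$ through $v$ is $\ell_2$. Therefore $h_v\notin\cP(\ell)$, and $h_v$ meets $\ell$ in a single point $p$. This point lies on two lines of $\cP(\ell_1)$, namely $\ell$ and $h_v$, so it is deficient.

There are at least $n-1-w(\ell_2)$ points $v$, and at most $w(\ell)$ deficient points $p\in\ell$. By (\ref{parpoint}), each such $p$ lies on at most $|N(p)\cap\ell_1|\le w(\ell_1)$ lines of $\cP(\ell_1)$. The inequality follows.
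\end{proof}

\begin{proof}[Proof of Theorem~\ref{completion}]
By induction on $\delta$, it suffices to add one word when $1\le\delta\le\sqrt n/4$. In this range $n\ge16$ and $\delta\le n/16$. Proposition~\ref{variance} gives
$$\sum_\ell(w(\ell)-\delta)^2\le\delta^2n\le n^2/16.$$
So every line satisfies
\begin{equation}
\label{maxweight}
w(\ell)\le\delta+n/4\le5n/16.
\end{equation}
Call a line \emph{light} if its weight is at most $3\sqrt n/4$. Any other line contributes more than $n/4$ to the sum above, so at most $n/4$ lines are not light. By (\ref{parsize}), every set $\cP(\ell)$ contains at least $11n/16$ light lines.

Suppose first that $\ell$ is light. We show that the lines of $\cP(\ell)$ are pairwise disjoint. If a light member $\ell_1$ met another member $\ell_2$, then neither could be $\ell$, and Lemma~\ref{crossing} would give
$$\frac{10n}{16}\le n-1-\frac{5n}{16}\le w(\ell)\,w(\ell_1)\le\frac{9n}{16}.$$
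So each light member of $\cP(\ell)$ is disjoint from all the other members. Now suppose that two members $\ell_1,\ell_2$ meet. Neither is light. By (\ref{maxweight}), there is a full point $v\in\ell_2\setminus\ell_1$. Apply Lemma~\ref{crossing} with each light member of $\cP(\ell)$ in place of $\ell$. The line $h_v$ meets each of these disjoint lines in a deficient point. Hence $w(h_v)\ge11n/16$, contrary to (\ref{maxweight}).

Next let $\ell$ be any line, and choose a light line $\ell_0\in\cP(\ell)$. Then $\ell\in\cP(\ell_0)$, so $\cP(\ell_0)\subseteq\cP(\ell)$ by what was just proved. Every line of $\cP(\ell)$ contains a full point. That point lies on a line of $\cP(\ell_0)$, but on only one line of $\cP(\ell)$. Therefore $\cP(\ell)=\cP(\ell_0)$, and the lines of $\cP(\ell)$ are pairwise disjoint for every $\ell$.

Some point $p$ has $e(p)=1$. Otherwise $E\ge\sum_pe(p)=\delta n$, whereas Proposition~\ref{variance} gives $E\le\delta^2n/(n-2\delta)<\delta n$. For this point, $L=\{p\}\cup N(p)$ has size $n$. A line through $p$ meets $L$ only in $p$. For a line $\ell$ missing $p$, equation (\ref{parpoint}) shows that $|L\cap\ell|$ equals the number of lines of $\cP(\ell)$ through $p$, which is at most one.

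Thus $L$ meets every row and column at most once, so it is the graph of a permutation. This permutation agrees with each word of $\Gamma$ at most once, and it can be added to the code.
\end{proof}

\section{Concluding remarks}

For $n=2^h-2$ with $h\ge3$, our results combine to give
$$\frac{(n+1)^2}9\ \le\ M(n,n-1)\ <\ n(n-1)-\frac{\sqrt n}4.$$
So at these orders no upper bound, whether from the SDP of \cite{BD} or from elsewhere, can improve on $n(n-1)$ by more than a factor of nine. Likewise, no completion theorem can apply to all codes with $n^2/9$ words. We do not know whether $M(n,n-1)\ge(1-o(1))n^2$ is possible along a sequence of orders having no plane.

Theorem~\ref{density} falls short of a positive proportion of all lengths. Our construction loses a factor of at least $u^{u-1}$ in removing $u$ positions. It therefore keeps $n^{2-\epsilon}$ words only while $u=O(\epsilon\log n/\log\log n)$, whereas the average gap between primes is $\log n$. A loss that is only exponential in $u$ would give positive density. It remains open whether $M(n,n-1)=n^{2-o(1)}$ for almost all $n$.

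\end{document}
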